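\documentclass{article}
\usepackage{amssymb, amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\proofof}[1]{\bigskip\noindent{\bf Proof of #1}\par\nopagebreak}
\newcommand{\finis}{\hfill$\blacksquare$}
\begin{document}
\title{\bf Error-correcting cycles of a Neuronal Recurrence Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cycle of a neuronal recurrence equation with memory $k$ is $r$-robust if, at every instant, the neuron still gives the right output when at most $r$ bits of its memory are flipped. Let $1\le r<k/2$ and $\mu=\min(k,k^2/r^2)$. Firstly, we prove that the lengths of all the $r$-robust cycles of an equation add up to at most $2^{6\mu}$. In particular, a cycle which tolerates $\delta k$ errors has length at most $2^{6/\delta^2}$, however long the memory is. Secondly, we build equations with $2^{\Omega(\mu)}$ $r$-robust cycles, so the exponent is optimal up to a constant factor. Thirdly, we build equations whose $r$-robust cycles have at least $\lfloor 2^{\mu/(\log k)^C}\rfloor$ different lengths, where $C$ is an absolute constant. Up to a power of $\log k$, the exponent is thus also optimal for the longest robust period and for the number of robust periods.
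\end{abstract}

\section{Introduction}

In Caianiello's model \cite{Cai61}, a neuron fires when a weighted sum of recent activity reaches a threshold. For an isolated neuron, the model is the neuronal recurrence equation of Caianiello and De Luca \cite{CL66}:
\begin{equation}\label{eq:nre}
x(n)={\bf 1}\Bigl(\sum_{j=1}^{k}a_jx(n-j)-\theta\Bigr),
\end{equation}
where:
\begin{itemize}
\item $k$ is the memory length, and $(x(n-1),\dots,x(n-k))\in\{0,1\}^k$ is the state at time $n$;
\item the coefficients $a_j$ and the threshold $\theta$ are arbitrary real numbers, zero included;
\item $\sum_j a_jx(n-j)$ is the potential at time $n$;
\item ${\bf 1}(u)$ equals $1$ for $u\ge0$ and $0$ for $u<0$.
\end{itemize}
A {\it cycle} is the set of translates of a periodic solution $x:\Z\to\{0,1\}$. Its {\it length} is the least period of $x$.

Eb\'el\'e and Ndoundam \cite{EN15} listed all the cycles of a family of such equations, and in one example they computed the basins of attraction. The two nonconstant cycles of that example attract only $28667$ of the $2^{30}$ states, and one wrong bit in the memory is enough to suppress a spike. A cycle which serves as a content-addressable memory should be more stable than this. We therefore ask:
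\begin{quote}
{\it Among all the cycles of a neuron, how many can correct $r$ errors, and how long and how varied can their periods be?}
\end{quote}

\begin{definition}
Let $r\ge1$ be an integer. A word $z\in\{0,1\}^k$ is $r$-robust if the output ${\bf 1}(\sum_ja_jz_j-\theta)$ is unchanged whenever at most $r$ bits of $z$ are flipped. A periodic solution, or its cycle, is $r$-robust if all its states are.
\end{definition}

Along an $r$-robust cycle, the neuron makes no mistake even if an adversary falsifies $r$ stored bits at each reading. The basin of the cycle also contains the Hamming ball of radius $r$ around each of its states, because the errors leave the memory after $k$ steps. Correction is required to be immediate: we do not study cycles which are recovered only after some wrong outputs.

When $r\ge k/2$, any two balls of radius $r$ meet, so there is at most one robust cycle, and it is a fixed point. For $1\le r<k/2$, the answer is governed by
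\[
\mu=\mu(k,r)=\min\bigl(k,\ k^2/r^2\bigr).
\]
Logarithms are in base $2$, and $c,C$ denote positive absolute constants.

Concerning the number of cycles:
\begin{itemize}
\item every equation has at most $2^{6\mu}$ states on its $r$-robust cycles (Theorem \ref{th:upper});
\item some equation has at least $2^{c\mu}$ $r$-robust cycles (Theorem \ref{th:count}).
\end{itemize}
Thus $2^{\Omega(k)}$ robust cycles can coexist if and only if $r=O(\sqrt k)$.

Concerning the periods:
\begin{itemize}
\item no $r$-robust cycle is longer than $2^{6\mu}$, a bound which stays finite when $k$ grows and $r/k$ is fixed;
\item some equation has $r$-robust cycles of at least $\lfloor2^{\mu/(\log k)^C}\rfloor$ different lengths (Theorem \ref{th:periods}).
\end{itemize}

Section 2 reviews earlier work. Section 3 gives the upper bound. Sections 4 and 5 give the constructions for the number of cycles and for the periods. Section 6 concludes, and the proofs are in the Appendix.

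\section{Previous Results}

The classical upper bounds on periods restrict the coefficients. For instance, if $a_j=a_{k+1-j}$ for all $j$, every cycle length divides $k+1$ \cite{CMG88}. Theorem \ref{th:upper} makes no assumption on the coefficients.

Long cycles were obtained by interleaving several solutions of one equation \cite{CTT92,TT93,NT04}. In \cite{EN15}, the basic equation has memory $6m$. Each of its nonconstant cycles is a $p$-chain, that is, a sequence which fires on one residue class modulo $p$, where $p$ is a prime between $2m$ and $3m$. Interleaving gives an equation of memory $k$ with $\exp\Theta(\sqrt{k/\log k})$ different periods, the longest being $\exp\Theta(\sqrt{k\log k})$.

More recently, Magen, Joshi and Vardi \cite{MJV26} used Sidon sets to simulate threshold circuits by Equation (\ref{eq:nre}). Doron-Arad, Mehalel and Mossel \cite{DMM26} made one neuron carry out a recursion on $\Theta(k)$ bits, using a marker bit and strongly inhibitory coefficients. These simulations are designed for an uncorrupted memory. Lemma \ref{lem:mux} below borrows their devices and adds control of the number of errors tolerated.

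For fixed points of Hopfield networks, immediate correction is known as direct attraction; see \cite{Vis94}. Hillar and Tran \cite[Supplement]{HT14} gave networks of $N$ neurons with $2^{\Theta(\sqrt N)}$ fixed points, each correcting $\Theta(\sqrt N)$ arbitrary errors in one update. If several updates are allowed, networks can correct a linear number of errors while storing many patterns \cite{KP88}, even exponentially many \cite{CF19}. We know of no earlier bounds on the robust cycles of Equation (\ref{eq:nre}).

Our proofs use the following standard facts.
\begin{itemize}
\item A bit with mean $p$ has entropy at most $2\sqrt{p(1-p)}$.
\item A ball of radius $R$ in a Euclidean space of dimension $d$ is covered by at most $(1+2R/\rho)^d$ balls of radius $\rho$.
\item For independent uniform signs $X_i$, we have $\Pr(|\sum b_iX_i|>y)\le2\exp(-y^2/(2\sum b_i^2))$ (Hoeffding).
\item If $T$ is the product of the first $s$ primes, the next prime is $O(\log T)$ (Chebyshev).
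\end{itemize}
We write $[P]$ for the indicator of a statement $P$. For a real number $y$, $\{y\}$ is its fractional part and $\|y\|$ is its distance to $\Z$. Functions on $\Z_m$ are identified with $m$-periodic functions on $\Z$, and $(W*R)(u)=\sum_{v\in\Z_m}W(u-v)R(v)$.

\section{Bound on all the robust cycles}

Two robust words with different outputs are far apart, whatever the feedback function is. For a threshold function, this separation survives averaging.

\begin{lemma}\label{lem:sep}
Let $z$ and $z'$ be random $r$-robust words such that $z$ always has output $1$ and $z'$ always has output $0$. Then
\[
\sum_{j=1}^k|\E z_j-\E z'_j|>r .
\]
\end{lemma}

So an observer who learns an uncertain output also learns a good deal about the preceding state. We deduce that a sparse random sample of the outputs identifies a robust solution while carrying little information. The reduction of variance by random conditioning is an idea from \cite{Mon08,BRS11}. We use it in the order of time and with exponential weights, which makes the estimate independent of the periods.

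\begin{theorem}\label{th:upper}
For every neuronal recurrence equation with memory $k$ and every $r\ge1$, the sum of the lengths of all the $r$-robust cycles is at most $\min(2^k,\,2^{6k^2/r^2})$.
\end{theorem}

\begin{corollary}
If $r\ge\delta k$ with $\delta>0$, there are at most $2^{6/\delta^2}$ $r$-robust cycles, and each has length at most $2^{6/\delta^2}$.
\end{corollary}

\noindent{\bf Example.} The example of \cite{EN15} has $k=30$, $\theta=12$, $(a_{11},a_{13},a_{22},a_{26})=(2,4,10,8)$, and all other coefficients equal to $-510$. Its cycles of lengths $11$ and $13$ fire with potential exactly $12$, and they are not $1$-robust. Its null cycle is $1$-robust but not $2$-robust. At the other extreme, the {\it majority equation} $a_j=1$, $\theta=k/2$ has two fixed points which are $r$-robust for every $r<k/2$.

\begin{remark}
The proof of Theorem \ref{th:upper} allows the coefficients and the threshold to depend on $n$. In a Caianiello network of $N$ neurons with memory $k$, list the bits in order of time and then of neuron. Each is a threshold function of the $2Nk$ preceding ones. Hence the cycles along which every neuron tolerates $r$ errors have total length at most $2^{24(Nk/r)^2}$.
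\end{remark}

\section{Number of robust cycles}

It is convenient to work with several sequences at once, and to merge them afterwards.

\begin{definition}
Fix an integer $T\ge1$, the window. A system with $t$ tracks is a set of periodic sequences $X=(X_1,\dots,X_t):\Z\to\{0,1\}^t$ with $X_1\equiv1$. A filter of gain $B$ is an expression
\[
f(n)=\frac1T\sum_{i=1}^t\sum_{j=1}^T\kappa_i(j)X_i(n-j),\qquad|\kappa_i(j)|\le B,
\]
whose coefficients do not depend on $X$. It sustains the track $i$ if, for all $X$ in the system and all $n$, we have $f(n)\ge1$ when $X_i(n)=1$ and $f(n)\le-1$ when $X_i(n)=0$. The system is sustained with gain $B$ if each track is sustained by a filter of gain $B$.
\end{definition}

Constants are filters, thanks to $X_1$, and the constant $1$ sustains $X_1$. Linear combinations of filters are filters.

\begin{lemma}\label{lem:mux}
Let a system with $t$ tracks and window $T$ be sustained with gain $B\ge1$. There are an integer $q\le360t^3$, an equation with memory at most $2qT$, and for each $X$ in the system a periodic solution $x$ of this equation, such that:
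\begin{itemize}
\item $x$ is $r$-robust for every $r<T/(16tB)$;
\item the least period of $x$ is $q$ times that of $X$;
\item two members of the system give the same cycle only if they are translates of each other.
\end{itemize}
\end{lemma}

A word of period $m$ can be sustained by letting its $T/m$ copies vote. This has gain of order $m$ and leads to only $2^{\Omega(k/r)}$ cycles. To reach gain of order $\sqrt m$, we recover each letter from all the letters of the word, by means of the following kernel.

\begin{lemma}\label{lem:kernel}
For $m\ge1$ and $0<\varepsilon\le1/4$, there is an explicit $W:\Z_m\to\mathbb{R}$ with $|W(u)|\le\varepsilon^{-2}m^{-1/2}$ for all $u$, such that the operator $Q:R\mapsto R-W*R$ has rank at most $5\varepsilon m$ and Euclidean norm at most $1/\varepsilon$.
\end{lemma}

Since $Q$ has low rank, the partial colouring method of Beck and Spencer \cite{Bec81,Spe85} yields exponentially many words $R$ over $\{-1,0,1\}$ with $W*R$ close to $R$.

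\begin{theorem}\label{th:count}
There is a constant $c>0$ such that, for all integers $k,r$ with $1\le r<k/2$, some neuronal recurrence equation with memory $k$ has at least $2^{c\mu(k,r)}$ $r$-robust cycles.
\end{theorem}

\section{Periods of the robust cycles}

The cycles of Theorem \ref{th:count} only repeat a stored word, so their lengths are $O(k)$. For a long cycle the word must be rewritten, and two difficulties appear. A potential which is an average tends to cross the threshold gradually, whereas robustness requires it to jump. Moreover, only special words can be stored, so a word cannot be rewritten one letter at a time. Lemmas \ref{lem:clock} and \ref{lem:words} deal with these two points.

\begin{notation}
\begin{itemize}
\item $p_0=2,p_1,\dots,p_{s-1}$ are the first $s$ primes, where $s$ exceeds a sufficiently large absolute constant;
\item the window is $T=p_0p_1\cdots p_{s-1}$, and $\ell=\lceil\log T\rceil$, so that $s\le\ell$ and $p_i=O(\ell)$;
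\item $M=8\ell^{10}$;
\item $m_0=1$ and $m_i=p_1\cdots p_i$, so that each $m_i$ divides $T/2$;
\item $I$ is an index such that $w=m_I$ satisfies $15\le w\le T/M$;
\item a quantity is called {\bf small} if it is at most $\ell^{C}$ for an absolute constant $C$.
\end{itemize}
\end{notation}

We first build a clock out of chains. The Chinese remainder theorem gives an approximation of $n/T$ from the residues of $n$, as in threshold circuits for division \cite{HAB02}. A correction which also depends on these residues makes the clock jump over zero, both when it rises and when it falls.

\begin{lemma}\label{lem:clock}
There is a $T$-periodic function $\gamma:\Z\to\mathbb{Q}$, computable from $s$ and $n\bmod T$ in small workspace, such that:
\begin{itemize}
\item[(a)] $|\gamma(n)|\ge\frac1{8s}$ and $\gamma(n)\le\min\bigl(s+2,\,M(\frac18-\|n/T\|)\bigr)$ for all $n$;
\item[(b)] $\gamma(n)>0$ when $\|n/T\|\le\frac18-\frac{s+2}{M}$.
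\end{itemize}
There is also a system, the clock, which consists of one sequence of least period $T$, has a small number of tracks, and is sustained with small gain. On this system:
\begin{itemize}
\item[(c)] each function $[n\equiv b \bmod p_i]$ is a filter of small gain, and each translate of $\gamma$ is uniformly within $\frac1{32s}$ of a filter of small gain.
\end{itemize}
\end{lemma}

Let $A=\{v\in\Z:|v|<T/2,\ \gamma(v)>0\}$. By (a), $A\subset(-T/8,T/8)$. Words will be written during the {\it bursts} $A+\tau T/2$, $\tau\in\Z$.

A {\it word of level $i$}, for $0\le i\le I$, is a map $R:\Z_{m_i}\to\{-1,0,1\}$. For $i\ge1$ we have $\Z_{m_i}\simeq\Z_{m_{i-1}}\times\Z_{p_i}$. Fixing the second coordinate cuts $R$ into $p_i$ words of level $i-1$, its {\it slices}.

Let $W_i$ be the kernel of Lemma \ref{lem:kernel} for $m=m_i$ and $\varepsilon=\ell^{-3}$. Its formula (\ref{eq:W}) can be evaluated to precision $T^{-2}$ in small workspace. We fix an algorithm which does so and returns multiples of $T^{-3}$, and we call its result $\widetilde W_i$. Then $|\widetilde W_i|\le2\ell^6m_i^{-1/2}$. For a word $R$ of level $i$, put
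\[
P_R(u,y)=\frac{4m_i}{T}\sum_{v\in A,\ v\le y}\widetilde W_i(u-v)R(v).
\]
This is what a filter reads from an initial part of a burst; $P_R(u,T)$ corresponds to the whole burst.

\begin{definition}
A word $R$ is legible if, for all integers $u$ and $y$,
\begin{equation}\label{eq:legible}
|P_R(u,T)-R(u)|\le\ell^{-4}\qquad\text{and}\qquad|P_R(u,y)|\le\ell^7 .
\end{equation}
It is admissible if it is legible and its slices, if it has any, are admissible.
\end{definition}

\begin{lemma}\label{lem:words}
The zero words and the three words of level $0$ are admissible. At least $2^{w/2}$ words of level $I$ are admissible.
\end{lemma}

We now compute with admissible words. Consider finitely many {\it registers}, each with a fixed level.
\begin{itemize}
\item A {\it condition} on an integer $u$ has the form $u\equiv b\bmod p_i$, or the form $S(u+d)=\sigma$, where $S$ is a register, $d\in\Z$ and $\sigma=\pm1$.
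\item A {\it term} is the indicator of a conjunction of at most $\ell$ conditions. The empty conjunction is allowed.
\item A {\it rule} gives each register a sum of terms with signs $\pm1$.
\item A {\it run} of the rule gives each register $S$ a periodic sequence $(S^\tau)_{\tau\in\Z}$ of admissible words of its level. For all $u$ and $\tau$, the value $S^\tau(u)$ must equal the sum given to $S$, evaluated at $u$ on the contents at step $\tau-1$.
\end{itemize}

\begin{lemma}\label{lem:rule}
For a rule with $N$ terms in all, there is a system with $2N$ tracks besides those of the clock, sustained with gain $\sqrt w\,\ell^{O(1)}$. For every run of least period $\Lambda$, it contains a sequence of least period $T\Lambda/\gcd(2,\Lambda)$.
\end{lemma}

\begin{lemma}\label{lem:program}
Some rule with a small number of terms has runs with at least $2^{w/2}$ different least periods.
\end{lemma}

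Together with Lemma \ref{lem:mux}, these two lemmas give the last theorem.

\begin{theorem}\label{th:periods}
There is a constant $C$ such that, for all integers $k,r$ with $1\le r<k/2$, some neuronal recurrence equation with memory $k$ has $r$-robust cycles of at least
\[
\bigl\lfloor2^{\mu(k,r)/(\log k)^C}\bigr\rfloor
\]
different lengths. In particular, one of these cycles has at least this length.
\end{theorem}

Theorems \ref{th:upper} and \ref{th:periods} have the following immediate consequence.

\begin{corollary}
Fix $0\le\alpha<1$, let $r=\lfloor k^\alpha\rfloor$, and let $k\to\infty$. Over the equations with memory $k$, the greatest length of an $r$-robust cycle and the greatest number of different lengths of $r$-robust cycles are both of the form
\[
2^{\,k^{\min(1,\,2-2\alpha)+o(1)}} .
\]
\end{corollary}

\begin{remark}
For each $\alpha<3/4$ and large $k$, the cycles of Theorem \ref{th:periods} correct $\lfloor k^\alpha\rfloor$ errors and still have longer and more numerous periods than the interleaved equation of \cite{EN15} with the same memory.
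\end{remark}

\section{Conclusion}

The greatest number of $r$-robust cycles of a neuron with memory $k$ is $2^{\Theta(\mu)}$ throughout the range $1\le r<k/2$. The same exponent holds for the longest robust period and for the number of robust periods, up to a power of $\log k$. We have not removed this logarithmic loss, and because of it Theorem \ref{th:periods} says nothing when $r$ is a fixed fraction of $k$. We also leave open the corresponding questions when the neuron may give some wrong outputs before it returns to its cycle.

\appendix
\section*{Appendix}

\proofof{Lemma \ref{lem:sep}}
We have $r<k$, since otherwise the output would be constant. Let $J$ be a set of $r$ indices with the largest values of $|a_j|$, and let $a=\min_{j\in J}|a_j|$. Changing the bits with indices in $J$ does not change the outputs. Hence
\[
\sum_{j\notin J}a_jz_j+\sum_{j\in J}\min(a_j,0)\ \ge\ \theta\ >\ \sum_{j\notin J}a_jz'_j+\sum_{j\in J}\max(a_j,0).
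\]
Take expectations, and use $|a_j|\le a$ for $j\notin J$:
\[
a\sum_{j=1}^k|\E z_j-\E z'_j|\ \ge\ \sum_{j\notin J}a_j(\E z_j-\E z'_j)\ >\ \sum_{j\in J}|a_j|\ \ge\ ra .
\]
The strict inequality forces $a>0$, and we divide by $a$. \finis

\proofof{Theorem \ref{th:upper}}
Let $\Omega$ be the set of $r$-robust periodic solutions. The sum to be bounded is $|\Omega|$. A periodic solution is determined by its state at time $0$, so $|\Omega|\le2^k$. We may therefore assume that $r^2\ge4k$ and that $\Omega$ is not empty.

Choose $x$ uniformly in $\Omega$. Select each instant $n\ge0$ with probability $\lambda=4k/r^2$, independently of $x$ and of the other instants. Let $O_n=x(n)$ if $n$ is selected, and $O_n=*$ otherwise. Put
\[
F_n=(O_0,\dots,O_{n-1}),\qquad V_n(u)=\E\Var(x(u)\mid F_n),\qquad v_n=V_n(n).
\]
By the law of total variance,
\[
V_n(u)-V_{n+1}(u)=\lambda\,\E\bigl(\Var(x(n)\mid F_n)\,\Delta_u^2\bigr)\ge0,
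\]
where
\[
\Delta_u=\E\bigl(x(u)\mid F_n,\,x(n)=1\bigr)-\E\bigl(x(u)\mid F_n,\,x(n)=0\bigr),
\]
and $\Delta_u=0$ if the value of $F_n$ determines $x(n)$. When it does not, Lemma \ref{lem:sep} applies to the two conditional laws of the state at time $n$. With the Cauchy--Schwarz inequality, it gives $\sum_{u=n-k}^{n-1}\Delta_u^2\ge r^2/k$. Therefore
\begin{equation}\label{eq:drop}
\sum_{u=n-k}^{n-1}\bigl(V_n(u)-V_{n+1}(u)\bigr)\ge\lambda\,\frac{r^2}{k}\,v_n=4v_n .
\end{equation}

Let $\Phi_n=\sum_{u=-k}^{n-1}2^{u/k}V_n(u)$. For the indices $u$ in (\ref{eq:drop}), the weight $2^{u/k}$ is at least $\frac12 2^{n/k}$. Thus
\[
\Phi_{n+1}\le\Phi_n+2^{n/k}v_n-\tfrac12\,2^{n/k}\cdot4v_n=\Phi_n-2^{n/k}v_n .
\]
Since $\Phi_n\ge0$ and $\Phi_0\le k/4$, we obtain $\sum_{n\ge0}2^{n/k}v_n\le k/4$.

Write $H$ for entropy. Given $F_n$, the mutual information between $x$ and $O_n$ is $\lambda H(x(n)\mid F_n)$. This is at most $2\lambda\sqrt{v_n}$, by the entropy bound of Section 2 and Jensen's inequality. The chain rule now gives, for every $N$,
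\begin{align*}
\log|\Omega|-H(x\mid F_N)&\le2\lambda\sum_{n\ge0}\sqrt{v_n}
\le2\lambda\Bigl(\sum_{n\ge0}2^{n/k}v_n\Bigr)^{1/2}\Bigl(\sum_{n\ge0}2^{-n/k}\Bigr)^{1/2}\\
&\le2\lambda\sqrt{k/4}\,\sqrt{2k}=4\sqrt2\,k^2/r^2 .
\end{align*}
Two different members of the finite set $\Omega$ differ at infinitely many instants $n\ge0$. So, with probability tending to $1$, the selected instants before $N$ distinguish all the members of $\Omega$. Hence $H(x\mid F_N)\to0$, and $\log|\Omega|\le6k^2/r^2$. \finis

\proofof{Lemma \ref{lem:mux}}
Duplicate the tracks: $Y_i=Y_{t+i}=X_i$ for $1\le i\le t$. Let each of the two copies evaluate its filters on the other copy. Then $Y_i$ is sustained by a filter
\[
f_i(n)=\frac1T\sum_{l\ne i}\sum_{j=1}^T\kappa_{il}(j)Y_l(n-j),\qquad|\kappa_{il}(j)|\le B .
\]
Put $\beta_i=4ti^2+i$ for $1\le i\le2t$, and let $b=\beta_{2t}$ and $q=20b\le360t^3$. For $i\ne l$, the difference $\beta_i-\beta_l$ determines $i-l$ by reduction modulo $4t$. It then determines $i^2-l^2$, and so the pair $(i,l)$.

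Define
\[
x(qn+\beta_i)=Y_i(n),\qquad x(qn+4b)=x(qn+14b)=1,
\]
and $x=0$ elsewhere. We call $4b$ and $14b$ the markers, and we put $U=\{\beta_1,\dots,\beta_{2t},4b,14b\}\subset\Z_q$. The set $U-U$ consists of:
\begin{itemize}
\item the numbers $\beta_i-\beta_l$, which lie in $(-b,b)$;
\item the number $10b$ and the numbers $16b+\beta_i$;
\item some numbers in $[3b,4b)\cup(6b,7b]\cup[13b,14b)$.
\end{itemize}
Take $\theta=1/2$. For $1\le j\le T$ and $-b<d\le19b$, set
\[
a_{qj+d}=\begin{cases}
2\kappa_{il}(j)/T&\text{if $d=\beta_i-\beta_l$ with $i\ne l$,}\\
1/T&\text{if $d=0$,}\\
-8tB/T&\text{if $d\bmod q\notin U-U$.}
\end{cases}
\]
All the other coefficients are zero. The memory is at most $2qT$.

At a marker, the potential is $1$. At $qn+\beta_i$, it lies between $2f_i(n)$ and $2f_i(n)+1$. Now consider an instant whose residue $\rho$ is not in $U$. Positive coefficients occur only for $|d|<b$, so the potential is at most $0$ if $\rho$ is at distance at least $b$ from $U$. Otherwise there are two cases.
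\begin{itemize}
\item If $-b<\rho<2b$, then $\rho-4b\equiv16b+\rho$ is not in $U-U$.
\item If $\rho$ is at distance less than $b$ from a marker, its difference with the other marker lies in $(9b,11b)\setminus\{10b\}$, and is not in $U-U$.
\end{itemize}
In both cases one marker contributes $-8tB$. Each of the $2t+2$ residues of $U$ contributes at most $2B$, so the potential is again at most $0$.

The potential is thus at least $1$ where $x=1$, and at most $0$ where $x=0$. Since every coefficient has modulus at most $8tB/T$, the sequence $x$ is an $r$-robust solution for $r<T/(16tB)$.

Finally, consecutive ones of $x$ are at distance $10b$ only when they are $qn+4b$ and $qn+14b$; here we use $Y_1\equiv1$. A translation which carries one constructed solution to another, or to itself, is therefore a multiple of $q$. This proves the last two assertions. \finis

\proofof{Lemma \ref{lem:kernel}}
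If $m\le\varepsilon^{-4}$, take $W(u)=[u=0]$, so that $Q=0$. Otherwise let $\psi_\varepsilon(y)=\varepsilon^{-1}\max(0,1-\|y\|/\varepsilon)$ and
\begin{equation}\label{eq:W}
W(u)=[u=0]-\frac1m\sum_{h\in\Z_m}\psi_\varepsilon(h^2/m)\cos(2\pi hu/m).
\end{equation}
Write $e(y)=\exp(2\pi{\rm i}y)$. By the symmetry $h\mapsto-h$, the cosine may be replaced by $e(hu/m)$. So $Q$ is symmetric, with eigenvalues $\psi_\varepsilon(h^2/m)\in[0,1/\varepsilon]$.

For $\varepsilon\le1/2$, the Fourier series of $\psi_\varepsilon$ is
\[
\psi_\varepsilon(y)=1+\sum_{a\ne0}\Bigl(\frac{\sin\pi a\varepsilon}{\pi a\varepsilon}\Bigr)^2e(ay).
\]
Expanding the square of a Gauss sum gives, for $a\neq0$,
\[
\Bigl|\sum_{h\in\Z_m}e\Bigl(\frac{ah^2+uh}{m}\Bigr)\Bigr|^2\le m\cdot\#\{d\in\Z_m:2ad=0\}\le2|a|m .
\]
The constant term of the series cancels $[u=0]$ in (\ref{eq:W}). Hence
\[
|W(u)|\le\sum_{a\ne0}\frac{\sqrt{2|a|/m}}{(\pi a\varepsilon)^2}=\frac{2\sqrt2\,\zeta(3/2)}{\pi^2\varepsilon^2\sqrt m}\le\frac1{\varepsilon^2\sqrt m}.
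\]
Wherever $\psi_\varepsilon>0$, we have $4\varepsilon\psi_{2\varepsilon}\ge1$. The last estimate, with $2\varepsilon$ in place of $\varepsilon$ and $u=0$, gives
\[
\operatorname{rank}Q\le4\varepsilon\sum_{h\in\Z_m}\psi_{2\varepsilon}(h^2/m)\le4\varepsilon m\Bigl(1+\frac1{4\varepsilon^2\sqrt m}\Bigr)\le5\varepsilon m .
\]
\finis

\proofof{Theorem \ref{th:count}}
Fix $\varepsilon\le1/4$ such that $(1+128/\varepsilon)^{5\varepsilon}\le2^{1/4}$. Let $m\ge1$, and take $W$ and $Q$ from Lemma \ref{lem:kernel}. The vectors $QZ$, for $Z\in\{0,1\}^{\Z_m}$, lie in a ball of radius $\sqrt m/\varepsilon$ in a subspace of dimension at most $5\varepsilon m$. Cover this ball by at most $2^{m/4}$ balls of radius $\sqrt m/64$.

Assign to $Z$ the centre $z$ of a ball which contains $QZ$, and a vector $\xi\in\Z^m$ obtained by rounding each coordinate of $4(QZ-z)$ to a nearest integer. Then $|\xi_u|\le8|(QZ-z)(u)|$, so $\sum|\xi_u|\le\sum\xi_u^2\le m/64$. The number of such integer vectors is at most
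\[
16^{m/64}\sum_{\xi\in\Z^m}16^{-\sum|\xi_u|}=2^{m/16}(17/15)^m\le2^{m/4}.
\]
Thus at least $2^{m/2}$ words $Z$ receive the same pair $(z,\xi)$. Subtract one of them from all of them. We get at least $2^{m/2}$ words $R:\Z_m\to\{-1,0,1\}$ with $|(W*R)(u)-R(u)|\le1/4$ for all $u$.

Let $T$ be a multiple of $m$. These words form a system with the three tracks $1$, $[R(n)=1]$ and $[R(n)=-1]$. The expression
\[
f(n)=(W*R)(n)=\frac1T\sum_{j=1}^TmW(j)R(n-j)
\]
is a filter of gain $\varepsilon^{-2}\sqrt m$. The filters $4f-2$ and $-4f-2$ sustain the last two tracks. By Lemma \ref{lem:mux}, there are an absolute constant $C_0\ge1$ and an equation of memory at most $C_0T$ with at least $2^{m/2}/m$ cycles which are $r$-robust for $r\le T/(C_0\sqrt m)$.

Given $k$ and $r$, put $m=\lfloor\mu/(4C_0^4)\rfloor$. If $m\ge16$, let $T$ be the largest multiple of $m$ with $C_0T\le k$. Then $T\ge k/(2C_0)$, and
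\[
r\le\frac k{\sqrt\mu}\le\frac{k}{2C_0^2\sqrt m}\le\frac T{C_0\sqrt m}.
\]
Padding with zero coefficients, we get an equation of memory $k$ with at least $2^{m/2}/m\ge2^{m/4}$ $r$-robust cycles. If $m<16$, then $\mu$ is bounded, and the two fixed points of the majority equation suffice when $c$ is chosen small enough. \finis

\proofof{Lemma \ref{lem:clock}}
By the Chinese remainder theorem, there are integers $0\le u_i<p_i$ with $\sum_iu_i/p_i\equiv1/T\pmod1$. Put
\begin{gather*}
\alpha_i(n)=\{Mnu_i/p_i\},\qquad d_i(n)=\frac{\lceil8s\,\alpha_i(n)\rceil}{4s}-\alpha_i(n),\\
\varphi(y)=\min\bigl(s+2,\,M(\tfrac18-\|y\|)\bigr),\qquad
\gamma(n)=\varphi(n/T)-\sum_{i=0}^{s-1}d_i(n)-\frac12-\frac1{8s}.
\end{gather*}
This only involves rational numbers with $O(\ell)$ digits. Note that $d_i+\alpha_i$ is a multiple of $\frac1{4s}$ and that $0\le d_i-\alpha_i<\frac1{4s}$. In particular $0\le\sum d_i\le s+\frac14$. Hence $\gamma(n)\le\varphi(n/T)$, and $\gamma(n)\ge1$ when $\varphi(n/T)=s+2$. This proves (b) and the upper bound in (a).

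For the other values of $n$, since $8$ divides $M$, we have
\[
\varphi(n/T)\equiv\pm Mn/T\equiv\pm\sum_i\alpha_i(n)\pmod1 .
\]
With the minus sign, $\gamma(n)$ is an odd multiple of $\frac1{8s}$. With the plus sign, $-\gamma(n)$ is congruent modulo $1$ to $\sum(d_i-\alpha_i)+\frac12+\frac1{8s}$, which lies in $[\frac12,\frac78]$. In both cases $|\gamma(n)|\ge\frac1{8s}$, and (a) is proved.

Let $K=32s(s+1)M$, which is small, and let $\Psi(n)=\sum_i\lfloor K\{nu_i/p_i\}\rfloor$. The tracks of the clock are the constant $1$, the chains $[p_i\mid n]$, and the indicators $[\Psi(n)\ge h]$ for $1\le h\le sK$. The least period is $T$. Every function $g$ of period $p_i$ is a filter of gain $p_i\max|g|$, because
\[
g(n)=\frac1T\sum_{j=1}^Tp_i\,g(j)\,[p_i\mid n-j].
\]
So the indicators of residue classes, the $d_i$ and $\Psi$ are filters of small gain. The filters $2[p_i\mid n]-1$ and $2\Psi(n)-2h+1$ sustain the tracks.

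It remains to approximate $\varphi(n/T)$. The function $\varphi$ is $M$-Lipschitz, and $\|\Psi(n)/K-n/T\|\le s/K$. Moreover
\[
\varphi\Bigl(\frac{\Psi(n)}K\Bigr)=\varphi(0)+\sum_{h=1}^{sK}\Bigl(\varphi\Bigl(\frac hK\Bigr)-\varphi\Bigl(\frac{h-1}K\Bigr)\Bigr)[\Psi(n)\ge h]
\]
is a combination of tracks with coefficients of modulus at most $s+2$. Its mean over the $\lfloor T/K\rfloor\ge1$ instants before $n$ is a filter of gain $2K(s+2)$. This mean is within $M(s+1)/K=\frac1{32s}$ of $\varphi(n/T)$, which gives the required filter for $\gamma$. As all the tracks are $T$-periodic, rotating its coefficients modulo $T$ gives a filter for any translate of $\gamma$. \finis

\proofof{Lemma \ref{lem:words}}
For $u\in\Z_{m_i}$, let $\nu_i(u)=\frac{4m_i}T\,\#\{v\in A:v\equiv u\bmod m_i\}$. By Lemma \ref{lem:clock}, $A$ is contained in an interval of length $T/4$, and it contains all the integers of an interval of length $T/4-2(s+2)T/M$. Since $m_i\le T/M$,
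\begin{equation}\label{eq:nu}
|\nu_i(u)-1|\le\frac{8(s+2)}M+\frac{4m_i}T\le\frac{8s+20}M\le1 .
\end{equation}
Let $Q_i$ be the operator associated with $W_i$. For a word $R$ of level $i$, we have $P_R(\cdot,T)=\widetilde W_i*(\nu_iR)$, and therefore
\begin{equation}\label{eq:err}
|P_R(u,T)-R(u)|\le|Q_i(\nu_iR)(u)|+\frac{8s+20}M+\frac2T .
\end{equation}
As $Q_0=0$ and $|P_R(u,y)|\le2|\widetilde W_0(0)|\le4$ at level $0$, the words of level $0$ are admissible. The zero words clearly are.

Choose $Z$ uniformly in $\{-1,1\}^{\Z_w}$. Call {\it pieces} of $Z$ the word itself, its slices, their slices, and so on. There are $w/m_i$ pieces of level $i$. For such a piece $Y$, the number $P_Y(u,y)$ is a combination of $m_i$ independent signs with coefficients of modulus at most $4\ell^6m_i^{-1/2}$. By Hoeffding's inequality,
\[
\Pr\bigl(|P_Y(u,y)|>\ell^7\bigr)\le2\exp(-\ell^2/32).
\]
There are at most $swT\le2^{3\ell}$ triples (piece, $u$, $y$) to consider. So, for large $s$, at least $2^{w-1}$ words $Z$ have all their pieces satisfying the second inequality of (\ref{eq:legible}). We keep only these words.

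For a piece $Y$ of level $i$, the vector $Q_i(\nu_iY)$ has norm at most $2\ell^3\sqrt{m_i}\le T$. It lies in the range of $Q_i$, whose dimension is at most $5m_i/\ell^3$. Cover the ball of radius $T$ of this space by at most $(1+2T^2)^{5m_i/\ell^3}\le2^{15m_i/\ell^2}$ balls of radius $1/T$. For each piece of $Z$, record a ball which contains its vector. The number of possible records is at most $2^{15sw/\ell^2}\le2^{w/4}$.

Hence at least $2^{3w/4-1}\ge2^{w/2}$ of the kept words have the same record. Fix one of them, $Z^*$. For each word $Z$ with this record, consider $(Z-Z^*)/2$. By linearity, each of its pieces $R$ satisfies the second inequality of (\ref{eq:legible}), and also $|Q_i(\nu_iR)(u)|\le1/T$. By (\ref{eq:err}) and $M=8\ell^{10}$, it satisfies the first inequality too. So $(Z-Z^*)/2$ is admissible. \finis

\proofof{Lemma \ref{lem:rule}}
Add to the clock one track for each occurrence of a term in the rule and each parity $e\in\{0,1\}$. Given a run, this track equals $1$ at time $n$ exactly when:
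\begin{itemize}
\item $n$ belongs to a burst $A+\tau T/2$ with $\tau\equiv e\pmod2$, and
\item the term holds at $u=n$ for the contents at step $\tau-1$.
\end{itemize}
The system is the set of sequences obtained from all the runs. For a register $S$, let $S_e$ be the signed sum of the tracks of parity $e$ of its terms. Then $S_e(n)=S^\tau(n)$ on each burst $\tau$ of parity $e$, and $S_e(n)=0$ elsewhere.

Fix a term and a parity $e$. To each of its conditions $S(u+d)=\sigma$, with $S$ of level $i$, associate the filter
\[
\rho(n)=\frac{4m_i}T\sum_{j=1}^T\widetilde W_i(j+d)\,S_{1-e}(n-j),
\]
of gain $8\ell^6\sqrt w$. The interval $[n-T,n-1]$ meets at most two bursts of parity $1-e$. Since $m_i$ divides $T/2$, the contribution of such a burst $\tau'$ is a difference of two values of $P_{S^{\tau'}}(n+d,\cdot)$. Thus
\begin{equation}\label{eq:crude}
|\rho(n)|\le4\ell^7\qquad\text{for all }n .
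\end{equation}
Suppose that $|n-\tau T/2|\le3T/8$ for some $\tau\equiv e$. Then the interval contains the whole burst $\tau-1$ and meets no other burst of that parity. So $\rho(n)=P_{S^{\tau-1}}(n+d,T)$, and
\begin{equation}\label{eq:fine}
|\rho(n)-S^{\tau-1}(n+d)|\le\ell^{-4}.
\end{equation}

Let $D(n)$ be the following sum over the conditions of the term. A condition on a register contributes $1-\sigma\rho(n)$, and a congruence contributes $1-[n\equiv b\bmod p_i]$. Let $g_e$ be the filter of Lemma \ref{lem:clock} which approximates $\gamma(n-eT/2)$, and put
\[
f(n)=g_e(n)-(s+3)D(n).
\]

{\it First case:} $|n-\tau T/2|\le3T/8$ for some $\tau\equiv e$. By (\ref{eq:fine}), $D(n)$ is within $\ell^{-3}$ of an integer $D_0\ge0$, and $D_0=0$ exactly when the term holds. For large $s$ we have $(s+3)\ell^{-3}\le\frac1{32s}$. So $f(n)$ is within $\frac1{16s}$ of
\[
\gamma(n-\tau T/2)-(s+3)D_0 .
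\]
By Lemma \ref{lem:clock}(a), this number is at least $\frac1{8s}$ if $n$ is in the burst $\tau$ and $D_0=0$. Otherwise it is at most $-\frac1{8s}$.

{\it Second case:} there is no such $\tau$. Then the track is $0$ at time $n$, and $\gamma(n-eT/2)\le-M/4$. By (\ref{eq:crude}), $D(n)\ge-4\ell^8$. Hence
\[
f(n)\le-2\ell^{10}+1+4(s+3)\ell^8\le-1 .
\]

It follows that $16s\,f$ sustains the track. Its gain is $\sqrt w\,\ell^{O(1)}$.

Because of the clock, every period of the sequence of tracks has the form $hT$. Translating the tracks by $hT$ amounts to translating the run by $2h$ steps. The tracks determine the run, since each burst contains $w$ consecutive integers. So $hT$ is a period if and only if $\Lambda$ divides $2h$. \finis

\proofof{Lemma \ref{lem:program}}
Firstly, we show that a rule can execute these instructions on {\it data registers}:
\begin{itemize}
\item write the zero word, or write $\pm1$ at level $0$;
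\item copy a register into a register of the same level;
\item write a chosen slice of a register of level $i$ into a register of level $i-1$;
\item join $p_i$ registers $S_b$ of level $i-1$ into the word of level $i$ with these slices.
\end{itemize}
The join is $\sum_b[u\equiv b\bmod p_i]\,S_b(u)$. The slice $b$ of $S$ is
\[
\sum_{b'\in\Z_{p_i}}[u\equiv b'\bmod p_i]\,S(u+d_{b'}),
\]
where $d_{b'}\equiv0\bmod m_{i-1}$ and $d_{b'}\equiv b-b'\bmod p_i$. Since $S(u)=[S(u)=1]-[S(u)=-1]$, each instruction is a signed sum of $O(\ell)$ terms with at most two conditions. So is the operation of leaving a register unchanged.

Secondly, we let a one-tape Turing machine issue the instructions. It has a fixed finite program and a tape of small length, on which $s$ and $I$ are kept. Each cell, together with the state if the head is there, is coded by a bounded number of registers of level $0$ with values $\pm1$. The machine can consult one data register of level $0$, the {\it port}. The next content of a cell then depends only on that cell, its two neighbours and the port.

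The program below uses a small number of different instructions, so they have codes of length $O(\log\ell)$. The machine issues one by writing its code at the left end of the tape and entering a special state there. Thus the operation to be applied to any register is selected by the values of $O(\log\ell)$ registers of level $0$. Multiply each operation by the indicator of the values which select it, and sum over the small number of possible values. For the port, use $[S=0]=1-[S=1]-[S=-1]$. We obtain a rule with a small number of terms, each having $O(\log\ell)\le\ell$ conditions.

Thirdly, we give the program. It must only ever write admissible words.

To {\it read} a letter $S(u)$, the machine takes successive slices of $S$, using one auxiliary register per level, until the letter arrives in the port. Slices of admissible words are admissible. The duration of a reading does not depend on the contents of $S$.

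Order the words of level $0$ as $0,1,-1$, and those of higher level lexicographically by their slices. Give each level $i$ an {\it accumulator} and, if $i\ge1$, also $p_i$ {\it buffers} of level $i-1$. The procedure ${\rm Next}(i)$ replaces the admissible word in the accumulator of level $i$ by the next admissible word, the last one being followed by zero. This is immediate for $i=0$. For $i\ge1$ it works as follows.
\begin{enumerate}
\item Write the slices of the accumulator into the buffers.
\item Advance the buffers to the next tuple of admissible words, cyclically. To advance one buffer, copy it to the accumulator of level $i-1$, call ${\rm Next}(i-1)$ and copy the result back. Start with the last buffer, and carry to the preceding one, if any, whenever reading shows that the result is zero.
\item Test whether the word having the buffers as slices satisfies (\ref{eq:legible}). This word is not written anywhere: its letters are read from the buffers when they are needed. If the test fails, return to step 2.
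\item Join the buffers into the accumulator.
\end{enumerate}
The procedure stops, because zero is admissible, and the word written in step 4 is the required one. The test is exact and takes small workspace, since $\gamma$ and $\widetilde W_i$ are computable in small workspace and the partial sums have $O(\ell)$ digits. The depth of the recursion is at most $s$, so a tape of small length suffices. Each procedure erases its work on the tape when it ends.

One more register holds an admissible word $G$ of level $I$ and is never modified. The other data registers start at zero. The main program compares the accumulator of level $I$ with $G$. If they differ, it calls ${\rm Next}(I)$ and compares again. When they agree, it clears all the data registers except $G$ and returns to its initial configuration. The initial state is used at no other moment.

A comparison reads all the $w$ letters of both words, keeps its verdict in the finite control, and then clears the auxiliary registers and the port. Its duration is therefore independent of the words. The duration of the final clearing is also fixed, and the calls to ${\rm Next}$ do not depend on $G$. So each $G$ gives a run whose least period is the duration of the main program, and this duration is strictly increasing in the rank of $G$. By Lemma \ref{lem:words}, there are at least $2^{w/2}$ choices of $G$. \finis

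\proofof{Theorem \ref{th:periods}}
Apply Lemma \ref{lem:rule} to the rule of Lemma \ref{lem:program}, and then apply Lemma \ref{lem:mux}. The map $\Lambda\mapsto\Lambda/\gcd(2,\Lambda)$ is at most two-to-one. For an absolute constant $C_1$, we obtain an equation of memory at most $T\ell^{C_1}$ with cycles of at least $2^{w/2-1}\ge2^{w/4}$ different lengths. These cycles are $r$-robust whenever
\[
r\le\frac{T}{\ell^{C_1}\sqrt w}.
\]

Let $k$ be large, and take the largest $s$ with $T\ell^{C_1}\le k$. Then $\ell=O(\log k)$ and, by Chebyshev's estimate, $T\ge k/(\log k)^{O(1)}$. Put
\[
w^*=\min\Bigl(\frac TM,\ \frac{T^2}{r^2\ell^{2C_1}}\Bigr)\ \ge\ \frac{\mu}{(\log k)^{O(1)}} .
\]
If $w^*\ge15=m_2$, let $w=m_I$ be the largest $m_i$ which does not exceed $w^*$. Since $m_{s-1}=T/2>w^*$, we have $w\ge w^*/p_{s-1}$. Thus $w/4\ge\mu/(\log k)^C$ for a suitable constant $C$. Padding the equation with zero coefficients up to memory $k$ proves the theorem in this case.

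In the remaining cases, either $w^*<15$ or $k$ is bounded, with $k\ge3$. After increasing $C$, we then have $\mu/(\log k)^C<1$. Only one robust cycle is required, and the majority equation provides it. \finis

\end{document}
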